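# Smoothed Size of the Non-Dominated Set of the Multiobjective Spanner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Multiobjective Spanner (MSp)* problem asks for all non-dominated trade-offs between the cost and the stretch factor of a spanner. Bökler and Jasper showed that there can be exponentially many. We ask whether this remains true when the edge lengths are randomly perturbed. The known smoothed bounds do not apply, because the stretch factor is not linear in the lengths. Consider any graph or digraph with $n$ vertices, $m$ edges and arbitrary fixed costs, whose lengths are independent and have densities on $[0,1]$ bounded by $\phi$. We prove that the non-dominated set has expected size $O(nm^4\phi^2)$, and $O(nm^4\phi)$ if the densities are unimodal. If every cost instead equals the random length of its edge, the bound is $m^2\phi+1$. Independence is essential. If antiparallel arcs share one random length, there are planar digraphs of bounded degree with $2^{\Omega(\sqrt n)}$ non-dominated points with high probability, even for constant $\phi$.

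## 1 Introduction

A *spanner* of a connected graph $G=(V,E)$ is a set $S\subseteq E$ such that $(V,S)$ is connected. Its *stretch factor* is the largest factor by which a distance grows when only $S$ may be used. If this factor is at most $t$, then $S$ is a *$t$-spanner* [12]. Bökler and Jasper [5] proposed minimizing cost and stretch factor simultaneously. We state their problem with real lengths, so that the lengths can be perturbed continuously.

**Definition 1 (Multiobjective Spanner (MSp) Problem [5]).** An instance consists of a connected graph $G=(V,E)$, costs $c_1\colon E\to\mathbb Z$ and lengths $c_2\colon E\to\mathbb R_{>0}$. A spanner $S$ has the values
$$f_1(S)=\sum_{e\in S}c_1(e)\qquad\text{and}\qquad f_2(S)=\max_{u\ne v}\frac{d^S(u,v)}{d^E(u,v)},$$
where $d^S$ is the distance in $(V,S)$ with respect to $c_2$. The task is to find the set $\mathcal Y_N$ of non-dominated value vectors $(f_1(S),f_2(S))$.

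In the directed version (*diMSp*), a spanner is a set of arcs that preserves reachability, and the maximum ranges over reachable pairs.

Bökler and Jasper proved that $\mathcal Y_N$ can have exponential size on degree-3 bounded outerplanar graphs. To motivate output-sensitive complexity, they point to a theorem of Brunsch and Röglin [6], by which non-dominated sets are small after a random perturbation. For the MSp, this theorem applies when the *costs* are perturbed. However, the costs of a network may be exact prices, while its lengths are measured distances or travel times. This leads to our question:

> Does noise in the lengths alone make the non-dominated set of the MSp small?

The smoothed analysis of non-dominated sets began with Beier and Vöcking [3]. The result closest to ours is due to Beier, Röglin and Vöcking [2]. They consider $m$ binary variables, one arbitrary objective, and one linear objective with independent coefficients of density at most $\phi$ on a bounded interval. They bound the expected number of non-dominated points by $O(m^2\phi)$. The same holds for variables in $\{0,1,2\}$, so two binary variables may share a coefficient. Polynomial bounds for any fixed number of perturbed linear objectives followed [14, 11, 6]. Several linear constraints, each with its own independent coefficients, are treated in [4]. Brunsch and Röglin also cover objectives that are nonlinear in the solution, but these remain linear in the random coefficients.

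The stretch factor fits none of these frameworks. It is a maximum of up to $m$ ratios, and each numerator is a minimum over paths. A single length can occur in many numerators for one spanner and in a denominator for another.

Random lengths have been studied for other spanner questions. Frieze and Pegden [9] determine the size of sparsest 1-spanners in certain graph classes with exponentially distributed lengths. Dorkofikis et al. [8] use correlated perturbations to construct low-stretch spanning trees. For spanners with separate costs and lengths, Bächler, Chimani and Jasper [1] study parameterized complexity. We know of no earlier bound on the smoothed size of $\mathcal Y_N$ under perturbed lengths.

**Contribution and Organisation.** Let $n=|V|\ge2$ and $m=|E|$. We call the lengths *$\phi$-smooth* if they are independent and each has a density that is supported in $[0,1]$ and bounded by $\phi$. For example, each length may be uniform on an adversarially chosen subinterval of width $1/\phi$. After the preliminaries in Section 2, we answer the question in Section 3.

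**Theorem 1.** *For every (di)MSp instance with fixed costs and $\phi$-smooth lengths,*
$$\mathbb E|\mathcal Y_N|\le 1+48\,nm^4\phi^2 .$$
*If all densities are unimodal, then $\mathbb E|\mathcal Y_N|\le 1+36\,nm^4\phi$. Both bounds remain valid if the feasible solutions are any fixed family of spanners and $f_1$ is any fixed function on this family.*

The theorem thus also covers spanning trees, degree constraints and nonlinear costs. Its proof lengthens all edges outside a Pareto-optimal spanner in small steps. After most of these steps, the spanner accounts for a large share of a gap in the cost ranking, and only few spanners can do so in any one instance.

Among bounds polynomial in $n$, the exponent of $\phi$ in the unimodal case is optimal.

**Theorem 2.** *For $\phi\ge8$ and every integer $q\ge2\log_2\phi$, there is a degree-3 bounded outerplanar MSp instance with $n=3q$, fixed costs and $\phi$-smooth lengths, each uniform on an interval, such that $|\mathcal Y_N|\ge n\phi/48$ almost surely.*

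In Section 4 we consider the classical *coupled* setting, in which the cost of an edge is its length. Both objectives then depend on the same noise.

**Theorem 3.** *For every (di)MSp instance with $\phi$-smooth lengths and real costs $c_1=c_2$, we have $\mathbb E|\mathcal Y_N|\le 1+m^2\phi$.*

Now consider a road network with one-way and two-way streets. The two arcs of a two-way street are selected separately, but naturally have the same length. Such sharing is harmless for a linear objective. In Section 5 we show that for the stretch factor it destroys the polynomial bound.

**Theorem 4.** *There are a constant $\phi$ and an infinite family of diMSp instances on planar digraphs of bounded degree, with fixed non-negative integer costs, that have the following properties. Each length is uniform on a subinterval of $[0,1]$ of width $1/\phi$. The lengths are independent, except that antiparallel arcs have equal length. With probability $1-o(1)$, we have $|\mathcal Y_N|\ge2^{\Omega(\sqrt n)}$.*

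Section 6 lists open questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $x_e=c_2(e)$ and $x(S)=\sum_{e\in S}x_e$. For an edge $e$, let $d^S(e)$ be the distance in $S$ between its ends, from tail to head if $e$ is an arc. A vector *dominates* a different vector if it is at most as large in both components. A density is *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. Note that $\phi\ge1$ and that $\phi$-smooth lengths are almost surely positive.

The following lemma is a form of the standard fact that stretch only has to be checked on edges [12, 5].

**Lemma 1.** *For positive lengths, every (directed) spanner $S$ satisfies*
$$f_2(S)=\max\bigl(\{1\}\cup\{d^S(e)/x_e : e\in E\setminus S\}\bigr).$$

*Proof.* Let $t$ be the right-hand side. Every $e\in E$ satisfies $d^S(e)\le tx_e$. Summing along a shortest path of $G$ gives $f_2(S)\le t$. The reverse inequality follows from $f_2(S)\ge1$ and $d^E(e)\le x_e$. ∎

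**Observation 1.** By Lemma 1, $f_2(S)$ is non-decreasing in $x_e$ if $e\in S$, and non-increasing in $x_e$ if $e\notin S$.

Let $g_e$ be the density of $x_e$, extended by zero outside $[0,1]$, and let $F_e$ be its distribution function. For $u\in[0,1]$, put $Q_e(u)=\inf\{z\ge0:F_e(z)\ge u\}$. Extend this function by $Q_e(u)=0$ for $u<0$ and $Q_e(u)=Q_e(1)+(u-1)/\phi$ for $u>1$.

**Observation 2.** If $u$ is uniform on $[0,1]$, then $Q_e(u)$ is distributed like $x_e$. The function $Q_e$ is non-decreasing on $\mathbb R$. Since $F_e$ is $\phi$-Lipschitz and $F_e(Q_e(u))=u$ on $[0,1]$,
$$Q_e(u')-Q_e(u)\ge(u'-u)/\phi\qquad\text{for all }0\le u\le u'.$$

## 3 Independent Lengths

Let $\mathcal S$ be a non-empty family of spanners and $N=|\mathcal S|$. Fix a bijection $r\colon\mathcal S\to[N]$, the *rank*, that orders $\mathcal S$ by non-decreasing $f_1$. It does not depend on the lengths. Define
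$$L=\lfloor\log_2N\rfloor+1,\qquad \theta=\frac1{2Lm},\qquad \eta=\frac\theta\phi .$$
The empty set is not a spanner, so $N<2^m$ and $L\le m$.

Call $S$ a *record* if $f_2(S)<f_2(T)$ for all $T$ of smaller rank. Among the spanners with a given non-dominated value vector, the one of least rank is a record. At most one record has stretch factor 1. It therefore suffices to count the records with larger stretch factor.

### 3.1 A Fixed Edge and a Fixed Stretch Factor

Fix an edge $e$ and a number $t>1$. Later, $e$ will be an edge at which a record attains its stretch factor $t$. Put $E'=E\setminus\{e\}$ and $\mathcal S_e=\{S\in\mathcal S:e\notin S\}$.

A number $x_j$ has two roles. It is the length of $j$, and it determines how long a detour around $j$ may be. We separate these roles by an additional parameter.

A *state* is a pair $(v,s)$ with $v\in[0,\infty)^{E'}$ and $s\ge0$. In this state, an edge $j\in E'$ has *length* $Q_j(v_j)$ and *bound* $t\,Q_j(v_j-s)$. The following notions refer to a given state, and distances are taken with respect to its lengths.

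- A spanner $S\in\mathcal S_e$ is *admissible* if $d^S(j)$ is at most the bound of $j$ for every $j\in E'\setminus S$.
- We write $D(S)=d^S(e)$.
- An admissible $S$ is a *leader* if $D(S)<D(T)$ for every admissible $T$ of smaller rank.
- For $z\in\mathbb R$, let $R(z)$ be the least rank of an admissible $T$ with $D(T)<z$. If there is none, let $R(z)=N+1$.

The function $R$ is non-increasing, and every leader satisfies $R(D(S))>r(S)$. We call a leader $S$ *prominent* if
$$R(D(S)-\eta)-r(S)\le2\bigl(R(D(S))-r(S)\bigr).$$
In words, improving $D(S)$ by more than $\eta$ takes at most twice as many ranks as improving it at all.

We first show that no state has many prominent leaders.

**Lemma 2.** *In every state and for every $z$, at most $L$ prominent leaders $S$ have $D(S)\in[z,z+\eta]$.*

*Proof.* Let $S_1,\dots,S_q$ be these leaders in order of increasing rank, and put $\Delta_i=R(z)-r(S_i)$. From $z\le D(S_i)$ we get $R(z)\ge R(D(S_i))>r(S_i)$. Hence $1\le\Delta_i\le N$.

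Let $i<q$. As $S_{i+1}$ is a leader, $D(S_{i+1})<D(S_i)$, and so $R(D(S_i))\le r(S_{i+1})$. Using $z\ge D(S_i)-\eta$ and the prominence of $S_i$, we obtain
$$\Delta_i\le R(D(S_i)-\eta)-r(S_i)\le2\bigl(r(S_{i+1})-r(S_i)\bigr)=2(\Delta_i-\Delta_{i+1}).$$
Thus $\Delta_{i+1}\le\Delta_i/2$, which gives $2^{q-1}\le N$. ∎

Next we show that every leader is prominent in many nearby states. Let $\chi_S\in\{0,1\}^{E'}$ be the indicator vector of the edges *outside* $S$.

**Lemma 3.** *Let $S$ be a leader in the state $(u,0)$. Then $S$ is a leader, with the same value $D(S)$, in each of the states*
$$\sigma_i=(u+i\theta\chi_S,\ i\theta),\qquad i=0,\dots,2L.$$
*It is prominent in $\sigma_i$ for at least $L$ indices $i\in\{0,\dots,2L-1\}$.*

*Proof.* By Observation 2, passing from $\sigma_i$ to $\sigma_{i+1}$ has the following effects.

- An edge of $S$ keeps its length, and its bound does not increase.
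- An edge of $E'\setminus S$ keeps its bound, and its length increases by at least $\eta$.

Hence $S$ stays admissible, and $D:=D(S)$ does not change. No inadmissible spanner becomes admissible, and no value $D(T)$ decreases. So $S$ stays a leader.

Write $D_i$ and $R_i$ for the functions in the state $\sigma_i$. We claim that
$$R_i(D-\eta)\le R_{i+1}(D).\tag{1}$$
Let $T$ be admissible in $\sigma_{i+1}$ with $D_{i+1}(T)<D$, and let $P\subseteq T$ be a path that attains $D_{i+1}(T)$. Since $D$ is the shortest distance in $S$, the path $P$ is not contained in $S$. Therefore $P$ is shorter by at least $\eta$ in $\sigma_i$. Moreover, $T$ is admissible in $\sigma_i$. Thus $R_i(D-\eta)\le r(T)$, which proves (1). If there is no such $T$, then (1) is trivial.

Put $\rho_i=R_i(D)-r(S)\in[N]$. By (1),
$$\rho_i\le R_i(D-\eta)-r(S)\le\rho_{i+1}.$$
So the sequence $(\rho_i)$ is non-decreasing, and $\rho_{i+1}>2\rho_i$ whenever $S$ is not prominent in $\sigma_i$. This happens for at most $\log_2N<L$ of the $2L$ indices. ∎

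We combine the two lemmas by a volume argument. The idea of counting through a shift of the weights that depends on the solution also appears in Ta-Shma's proof of the isolation lemma [15]. For a measurable function $w\colon[0,\infty)\to[0,\infty)$, define
$$\|w\|_\eta=\sum_{k\ge0}\ \sup_{z\in[k\eta,(k+1)\eta]}w(z).$$

**Lemma 4.** *If $u$ is uniform on $[0,1]^{E'}$, then*
$$\mathbb E\Bigl[\sum_{S\text{ leader in }(u,0)}w(D(S))\Bigr]\le6L\,\|w\|_\eta .$$

*Proof.* For $S\in\mathcal S_e$, let $\psi_S(v,s)$ equal $w(D(S))$ if $S$ is a prominent leader in $(v,s)$, and $0$ otherwise. By Lemma 3, the expectation is at most
$$\frac1L\sum_{i=0}^{2L-1}\sum_{S\in\mathcal S_e}\int_{[0,1]^{E'}}\psi_S(u+i\theta\chi_S,\,i\theta)\,du .$$
For fixed $i$ and $S$, the map $u\mapsto u+i\theta\chi_S$ is a translation. It maps the unit cube into $[0,1+1/m]^{E'}$. Hence the expression is at most
$$\frac1L\sum_{i=0}^{2L-1}\int_{[0,1+1/m]^{E'}}\sum_{S\in\mathcal S_e}\psi_S(v,i\theta)\,dv .$$
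By Lemma 2, the integrand is at most $\|w\|_\eta$. The domain has volume $(1+1/m)^{m-1}<3$. ∎

### 3.2 Counting the Records

We now let $e$ and $t$ vary. Define $w_{e,t}(z)=z\,t^{-2}g_e(z/t)$ for $0\le z\le n$, and $w_{e,t}(z)=0$ for $z>n$.

**Lemma 5.** *For every interval $I\subseteq(1,\infty)$, the expected number of records with stretch factor in $I$ is at most*
$$6L\sum_{e\in E}\int_I\|w_{e,t}\|_\eta\,dt .$$

*Proof.* Write $x_j=Q_j(u_j)$ with independent uniform variables $u_j$. Let $S$ be a record with $t=f_2(S)\in I$. By Lemma 1, there is an edge $e\notin S$ with $t=d^S(e)/x_e$. Consider the state $(u,0)$ for this pair $(e,t)$, where $u=(u_j)_{j\ne e}$.

The spanner $S$ is admissible in this state. Every admissible $T$ with $D(T)\le D(S)=tx_e$ has $f_2(T)\le t$ by Lemma 1. Since $S$ is a record, no such $T$ has smaller rank. Hence $S$ is a leader for $(e,t)$.

Now fix $e$, $S\in\mathcal S_e$ and $u$. The number $D=d^S(e)$ does not depend on $x_e$, and almost surely $0<D\le n$. Over the choice of $x_e$, the probability that $D/x_e\in I$ and that $S$ is a leader for $(e,D/x_e)$ is
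$$\int_{\{y:\,D/y\in I\}}g_e(y)\,\mathbf 1[S\text{ leader for }(e,D/y)]\,dy=\int_Iw_{e,t}(D)\,\mathbf 1[S\text{ leader for }(e,t)]\,dt .$$
Here we substituted $y=D/t$. Sum over $S$, take the expectation over $u$, and apply Lemma 4 for each $t$. Summing over $e$ completes the proof. ∎

It remains to estimate $\|w_{e,t}\|_\eta$. Put $\mu=\min\{t,n\}$. The function $w_{e,t}$ vanishes outside $[0,\mu]$ and is bounded by $\phi\mu/t^2$. As $\mu\ge\eta$, at most $2\mu/\eta$ of the intervals $[k\eta,(k+1)\eta]$ meet $[0,\mu]$. With $1/\eta=2Lm\phi$ we get
$$6L\sum_{e\in E}\|w_{e,t}\|_\eta\le24\,m^2L^2\phi^2\min\{1,n^2/t^2\}.\tag{2}$$
Integrating over $(1,\infty)$ yields $\mathbb E|\mathcal Y_N|\le1+48\,nm^2L^2\phi^2$.

Now let the densities be unimodal. On an interval, the supremum of a function is at most its mean plus its total variation. Therefore
$$\|w_{e,t}\|_\eta\le\frac1\eta\int_0^nw_{e,t}(z)\,dz+\operatorname{TV}(w_{e,t}).$$
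The function $t^2w_{e,t}$ is the product of $z\,\mathbf 1[z\le\mu]$ and $g_e(z/t)$. These factors are bounded by $\mu$ and $\phi$, and their total variations are at most $2\mu$ and $2\phi$. So $\operatorname{TV}(w_{e,t})\le4\phi\mu/t^2$, and the integral of this bound over $t>1$ is $4\phi(1+\ln n)$. Furthermore, $\int_1^\infty w_{e,t}(z)\,dt=F_e(z)\le1$ for $z\le n$. Lemma 5 now gives
$$\mathbb E|\mathcal Y_N|\le1+6Lm\bigl(2Lm\phi n+4\phi(1+\ln n)\bigr)\le1+36\,nm^2L^2\phi .$$
No step distinguished edges from arcs, and $f_1$ entered only through the rank. Since $L\le m$, this proves Theorem 1. ∎

Inequality (2) also shows that the single-objective problem is stable in the stretch factor.

**Corollary 1.** *Fix the costs, $t\ge1$ and $\varepsilon>0$, and let the lengths be $\phi$-smooth. With probability at least $1-24m^4\phi^2\varepsilon$, a cheapest $t$-spanner costs the same as a cheapest $(t+\varepsilon)$-spanner.*

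*Proof.* If the costs differ, the $(t+\varepsilon)$-spanner of least rank is a record with stretch factor in $(t,t+\varepsilon]$. Apply Lemma 5, inequality (2) and Markov's inequality. ∎

### 3.3 A Lower Bound

We use the graph from the intractability proof in [5], with different weights. It consists of triangles $v_i,v_i',w_i$ for $i\in[q]$, links $\{w_i,v_{i+1}\}$ for $i<q$, and a closing edge $\{v_1,w_q\}$. It is outerplanar and degree-3 bounded.

Put $\delta=1/\phi$, $k=\lfloor\log_2\phi\rfloor-2$, $\kappa_i=\min\{i,k+1\}$ and $\gamma_i=(2^{\kappa_i+1}-3)\delta$. Then $\gamma_i\le1-3\delta$. Each length is uniform on the interval listed below.

| edge | cost | interval |
|---|---|---|
| $\{v_i,w_i\}$ | $2^{\kappa_i}$ | $[1-\delta,1]$ |
| $\{v_i,v_i'\}$ and $\{v_i',w_i\}$ | $0$ | $[\frac{1+\gamma_i}2,\frac{1+\gamma_i}2+\delta]$ |
| link | $0$ | $[0,\delta]$ |
| closing edge | more than all others together | $[0,\delta]$ |

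A spanner with the closing edge cannot dominate one without it. Adding edges of cost 0 never harms. So consider the spanners that contain all edges of cost 0 and omit the closing edge. Their stretch factor is attained at the closing edge: its ratio in Lemma 1 is at least $(1-\delta)/\delta\ge7$, while all other ratios are at most $2/(1-\delta)<3$.

Buying $\{v_i,w_i\}$ shortens the $v_1$-$w_q$-path by a *gain* in $[\gamma_i,\gamma_i+3\delta]$. For $i\le k+1$, we have $\gamma_i>\sum_{j<i}(\gamma_j+3\delta)$. A cost value determines which edges $\{v_i,w_i\}$ with $i\le k$ are bought, and how many with $i>k$. Among the latter, it is best to buy those of largest gain. By the last inequality, the best total gain strictly increases with the cost value. Hence all $(q-k+1)2^k\ge q\phi/16$ cost values yield non-dominated points. This proves Theorem 2. ∎

## 4 Coupled Costs and Lengths

In this section, $f_1(S)=x(S)$. The cost ranking is now random, so Section 3 does not apply. Instead we adapt the winner-and-loser argument of Beier, Röglin and Vöcking [2]; see also [13]. They require the second objective to be independent of the noise. We show that the monotonicity in Observation 1 is enough.

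**Lemma 6.** *Let $B\ge0$ and $\varepsilon>0$. The probability that some spanner costs at most $B$ and some non-dominated point has cost in $(B,B+\varepsilon]$ is at most $m\phi\varepsilon$.*

*Proof.* For $j\in E$, define the following minima over spanners, with $\min\emptyset=\infty$:
$$t_j=\min\{f_2(T):j\notin T,\ x(T)\le B\},\qquad W_j=\min\{x(S):j\in S,\ f_2(S)<t_j\}.$$
Suppose that the event occurs. Let $T$ have least stretch factor among the spanners of cost at most $B$. The non-dominated point in question has stretch factor below $f_2(T)$. Hence a cheapest spanner $S$ with $f_2(S)<f_2(T)$ satisfies $x(S)\in(B,B+\varepsilon]$. As $x(S)>x(T)$, there is an edge $j\in S\setminus T$. For this edge, $t_j=f_2(T)$ and $W_j=x(S)\in(B,B+\varepsilon]$.

Now fix $j$ and all lengths other than $x_j$, and increase $x_j$ by $\Delta$. The spanners competing in $t_j$ stay the same, so $t_j$ does not increase by Observation 1. For $S\ni j$, the value $f_2(S)$ does not decrease. Thus no new spanner competes in $W_j$, and $W_j$ increases by at least $\Delta$. The values of $x_j$ with $W_j\in(B,B+\varepsilon]$ therefore lie in an interval of width $\varepsilon$. This interval has probability at most $\phi\varepsilon$. A union bound over $j$ finishes the proof. ∎

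Split $(0,m]$ into $q$ equal intervals, and let $Z_q$ count those for which the event of Lemma 6 occurs. Then $\mathbb EZ_q\le m^2\phi$. Different non-dominated points have different costs, so $Z_q\to|\mathcal Y_N|-1$ almost surely as $q\to\infty$. By Fatou's lemma, Theorem 3 follows, for graphs and digraphs alike. ∎

## 5 Shared Lengths

Lemma 3 lengthens the arcs outside a spanner and leaves those inside unchanged. This is impossible if an arc and its reverse share their length. We exploit this with a gadget that transfers an almost arbitrary amount of length from one route to another, at no cost. We then arrange the gadgets in a ladder that doubles the available slack from level to level, as a pipelined analog-to-digital converter does with its residue.

Let $k$ be a large even integer and $\varepsilon=2^{-k}$. Let $\ell=C'k$, where $C'$ is a sufficiently large integer constant. A length with *nominal value* $\nu$ is uniform on $[\nu-1,\nu+1]$. Antiparallel arcs share their length, and all lengths are otherwise independent. The nominal values lie between $2$ and $Y=10^6$. Dividing all lengths by $Y+1$ changes no stretch factor and gives the model of Theorem 4 with $\phi=(Y+1)/2$.

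### 5.1 Necklaces

A *bead* has two terminals $a,b$, an apex $a'$, and all six arcs between these vertices. The pair $\{a,b\}$ has nominal length 4, and the other two pairs have nominal length 2. A *necklace* consists of $\ell$ beads joined in series at their terminals.

An *orientation* of a necklace selects one of the two directed triangles in every bead. It contains exactly one *forward* path from the first terminal to the last, and exactly one *backward* path. Together, these paths use every side of every bead once. Hence the sum of their lengths, the *perimeter*, does not depend on the orientation.

We use the following theorem of Lueker [10], in the form of [7, Theorem 1]. *There is a constant $C$ such that for $\varepsilon\in(0,1/3)$ and at least $C\log(1/\varepsilon)$ independent uniform variables on $[-1,1]$, with probability at least $1-\varepsilon$, every $z\in[-1,1]$ is within $\varepsilon$ of the sum of some subset of the variables.*

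**Lemma 7.** *With probability $1-2^{-\Omega(k)}$, every $z$ with $|z-4\ell|\le\ell/100$ is within $\varepsilon$ of the forward length of some orientation of a given necklace.*

*Proof.* Let $\beta$ be the sum of the lengths $x_{ab}$ over all beads. For the $j$-th bead, put $Z_j=x_{aa'}+x_{a'b}-x_{ab}$. The forward lengths are the numbers $\beta+\sum_{j\in J}Z_j$ with $J\subseteq[\ell]$.

Each $Z_j$ is distributed as a sum of three independent uniform variables on $[-1,1]$. Its density on $[-1,1]$ is $(3-z^2)/8\ge1/4$. We may therefore generate $Z_j$ by first tossing a fair coin, such that $Z_j$ is uniform on $[-1,1]$ on heads. By Hoeffding's inequality, the following hold with probability $1-2^{-\Omega(\ell)}$.

- We have $|\beta-4\ell|\le\ell/100$.
- Among the first $\ell/2$ beads, at least $\ell/25$ have $Z_j\in[1/2,1]$, and at least $\ell/25$ have $Z_j\in[-1,-1/2]$. Both expected numbers are at least $\ell/16$.
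- Among the last $\ell/2$ beads, at least $\ell/5$ coins show heads.

Then $|z-\beta|\le\ell/50$. Adding values of the appropriate sign from the first half, one at a time, we come within 1 of $z-\beta$. Choose $C'$ such that $\ell/5\ge C\log(1/\varepsilon)$, and apply Lueker's theorem to the heads in the second half. With probability at least $1-\varepsilon$, their subset sums approximate every possible remainder to within $\varepsilon$. ∎

### 5.2 The Ladder

The digraph consists of the following parts; see Figure 1.

- **Rungs.** For $i\in[k]$, rung $i$ consists of a necklace from $p_i$ to $o_i$ and a necklace from $o_i$ to $q_i$. Rung $0$ is a directed path of $2\ell$ arcs from $q_0$ to $p_0$. Rung $k+1$ is a directed path of $\ell$ arcs from $p_{k+1}$ to $o_{k+1}$. The arcs of these two paths have nominal length 4.
- **Rails.** A rail is a directed path of $\ell$ arcs, each of nominal length 20. Left rail $i$ leads from $p_{i-1}$ to $p_i$, for $i\in[k+1]$. Right rail $i$ leads from $q_i$ to $q_{i-1}$, for $i\in[k]$.
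- **Shortcuts.** For even $i\in[k]$, shortcut $i$ is an arc of nominal length 20 that bypasses the first two arcs of left rail $i$. It shortens this rail by some $\gamma_i\in[17,23]$.
- **Demand arcs.** For $i\in[k+1]$, there is an arc $(q_{i-1},o_i)$ of length $y_i$. For $i\in[k]$, there is an arc $(o_i,p_{i-1})$ of length $y_i'$. All have nominal length $Y$.

```
    p(i) ======= o(i) ======= q(i)        rung i
     ^                         |
     | left rail i             | right rail i
     |                         v
    p(i-1) ==== o(i-1) ===== q(i-1)       rung i-1
```
*Figure 1. One level of the ladder. Double lines are necklaces. The two demand arcs of the level lie in the enclosed face and meet at $o_i$.*

The digraph is planar, has bounded degree, and has $n=\Theta(k^2)$ vertices. Antiparallel arcs occur only in the $2k\ell$ beads.

Shortcut $i$ costs $2^{k-i}$. Every bead arc costs $M=2^k$, and every demand arc costs $K=(6k\ell+1)M$. All other arcs cost 0.

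Call a set of arcs *regular* if it consists of all arcs of cost 0, an orientation of every necklace, and some set $X$ of shortcuts. Such a set contains a path for every omitted arc, so it is a spanner. Its cost is $6k\ell M+c_1(X)<K$.

**Lemma 8.** *Every spanner $S$ with $f_1(S)<K$ and $f_2(S)<\ell$ becomes regular when all arcs of cost 0 are added.*

*Proof.* By its cost, $S$ contains no demand arc. Suppose that the arcs of $S$ in some bead do not strongly connect its three vertices. Then some arc of this bead has no replacement path inside the bead. A simple path between two vertices of a bead that stays in the rung also stays in the bead. So every replacement path leaves the rung and traverses a rail. This gives $f_2(S)\ge19(\ell-1)/5\ge\ell$, a contradiction.

Hence $S$ strongly connects every bead, which takes at least three arcs. As $f_1(S)<K$, it has exactly three arcs in every bead, and these form a directed triangle. ∎

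Consider a regular spanner $S$ with shortcut set $X$. Let $\lambda_i$ be the length of left rail $i$, using its shortcut if it is in $X$. Let $\lambda_i'$ be the length of right rail $i$. For $i\in[k]$, let $a_i$ and $b_i$ be the forward lengths of the two necklaces of rung $i$, and let $P_i$ be the sum of their perimeters. The backward path from $q_i$ to $p_i$ then has length
$$h_i=P_i-a_i-b_i.\tag{3}$$
Let $h_0$ and $a_{k+1}$ be the lengths of rungs $0$ and $k+1$.

Each demand arc has exactly one replacement path that uses a single rail. For $(q_{i-1},o_i)$ and $(o_i,p_{i-1})$, these paths have the lengths
$$A_i=h_{i-1}+\lambda_i+a_i\qquad\text{and}\qquad B_i=b_i+\lambda_i'+h_{i-1}.$$
Both lie between $19(\ell-1)$ and $39\ell$. Every rail changes the rung index by one, so any other replacement path uses at least three rails. Its length is at least $57(\ell-1)>39\ell$. Omitted bead arcs and shortcuts have ratio at most 8 in Lemma 1. For large $k$, we conclude that
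$$f_2(S)=\max\Bigl\{\max_{i\in[k+1]}\frac{A_i}{y_i},\ \max_{i\in[k]}\frac{B_i}{y_i'}\Bigr\}<\ell.\tag{4}$$

By (3), the orientations cancel in the following weighted sum:
$$\sum_{i=1}^k2^{-i}(A_i+B_i)+2^{-k}A_{k+1}=h_0+\sum_{i=1}^k2^{-i}(P_i+\lambda_i+\lambda_i')+2^{-k}(\lambda_{k+1}+a_{k+1}).\tag{5}$$
Denote the right-hand side by $\Lambda(X)$. Identifying shortcuts with their indices, we have $\Lambda(X)=\Lambda(\emptyset)-\sum_{i\in X}2^{-i}\gamma_i$. Put
$$\Gamma=\sum_{i=1}^k2^{-i}(y_i+y_i')+2^{-k}y_{k+1},\qquad\tau(X)=\frac{\Lambda(X)}{\Gamma}.$$
By (4) and (5), every regular spanner with shortcut set $X$ has stretch factor at least $\tau(X)$. We now show that this bound is attained up to an exponentially small error.

**Lemma 9.** *With probability $1-o(1)$, for every set $X$ of shortcuts there is a regular spanner with shortcut set $X$ and stretch factor at most $\tau(X)+3\varepsilon/(Y-1)$.*

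*Proof.* Let $\delta=10^{-4}$. By Hoeffding's inequality and a union bound over $O(k)$ events, the following hold with probability $1-o(1)$.

- The conclusion of Lemma 7 holds for all necklaces.
- Every $P_i$ is within $\delta\ell$ of $16\ell$.
- The lengths $h_0$ and $a_{k+1}$ are within $\delta\ell$ of $8\ell$ and $4\ell$, respectively.
- Every rail length, with or without its shortcut, is within $\delta\ell$ of $20\ell$.

These events do not depend on $X$. Assume that they occur, fix $X$, and write $\tau=\tau(X)$.

We define target lengths at which all ratios in (4) equal $\tau$. Put $h_k^*=\tau y_{k+1}-\lambda_{k+1}-a_{k+1}$. For $i=k,\dots,1$, put
$$h_{i-1}^*=\tfrac12\bigl(\tau(y_i+y_i')-\lambda_i-\lambda_i'-P_i+h_i^*\bigr),$$
$$a_i^*=\tau y_i-\lambda_i-h_{i-1}^*,\qquad b_i^*=\tau y_i'-\lambda_i'-h_{i-1}^*.$$
Then $h_i^*=P_i-a_i^*-b_i^*$ for $i\in[k]$. Unrolling the recursion gives $h_0^*=\tau\Gamma-(\Lambda(X)-h_0)=h_0$.

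Next we check that the targets are in the range of Lemma 7. Let $\omega=2-2^{-k}$. The right-hand side of (5) is within $4\delta\ell$ of $32\ell\omega$, and $\Gamma/\omega\in[Y-1,Y+1]$. Hence every demand length $y$ satisfies
$$|\tau y-32\ell|\le4\delta\ell+33\ell\cdot\frac2{Y-1}\le5\delta\ell .$$
Thus $|h_k^*-8\ell|\le7\delta\ell$. If $|h_i^*-8\ell|\le13\delta\ell$, then
$$|h_{i-1}^*-8\ell|\le\tfrac12(10+3+13)\delta\ell=13\delta\ell .$$
So this bound holds for all $i$. It follows that $a_i^*$ and $b_i^*$ are within $19\delta\ell<\ell/100$ of $4\ell$.

By Lemma 7, we can orient the necklaces such that $|a_i-a_i^*|\le\varepsilon$ and $|b_i-b_i^*|\le\varepsilon$ for all $i\in[k]$. Then $|h_i-h_i^*|\le2\varepsilon$ for $0\le i\le k$. Consequently, $A_i\le\tau y_i+3\varepsilon$ for $i\in[k+1]$, and $B_i\le\tau y_i'+3\varepsilon$ for $i\in[k]$. The claim follows from (4). ∎

Assume that the conclusion of Lemma 9 holds. For every $X$, let $S_X$ have least stretch factor among the regular spanners with shortcut set $X$.

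Let $c_1(X')<c_1(X)$, and let $i$ be the least index at which $X$ and $X'$ differ. By the choice of costs, $i\in X$. Since shortcuts have even indices,
$$\Lambda(X')-\Lambda(X)\ge2^{-i}\Bigl(17-23\sum_{j\ge1}4^{-j}\Bigr)>9\varepsilon .$$
With $\Gamma\le2(Y+1)$, this yields
$$f_2(S_{X'})\ge\tau(X')>\tau(X)+\frac{9\varepsilon}{2(Y+1)}>\tau(X)+\frac{3\varepsilon}{Y-1}\ge f_2(S_X).\tag{6}$$

Suppose that some spanner dominates $S_X$. It has cost below $K$ and stretch factor below $\ell$, so by Lemma 8 we may assume that it is regular. Its shortcut set $X'$ satisfies $X'=X$ or $c_1(X')<c_1(X)$. The first case contradicts the choice of $S_X$, and the second contradicts (6).

Hence the $2^{k/2}$ spanners $S_X$ have distinct non-dominated value vectors. Since $n=\Theta(k^2)$, this proves Theorem 4. ∎

If the two arcs of every antiparallel pair are instead drawn independently, Theorem 1 applies. The same digraphs, costs and marginal distributions then give a non-dominated set of polynomial expected size.

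## 6 Conclusion

Independent noise in the lengths makes the non-dominated set of the (di)MSp polynomially small in expectation. In the directed case, sharing a length between two antiparallel arcs can already undo this.

For unimodal densities, a gap remains between $\Omega(n\phi)$ and $O(nm^4\phi)$. We also do not know whether arbitrary bounded densities admit a polynomial bound that is linear in $\phi$. Geometric instances with perturbed points are a natural next case: their lengths are dependent, and none of our theorems covers them. Finally, our results concern the size of $\mathcal Y_N$. They leave open on which graph classes it can be computed in smoothed polynomial time when only the lengths are perturbed.
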